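# The Price of Canonical Alternating Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic automata and residual nondeterministic automata have canonical minimal forms, and these are what learning algorithms compute. Berndt, Liśkiewicz, Lutter, and Reischuk [4] asked for a meaningful notion of canonical alternating automata (AFA). We settle this question under a single requirement, which the minimal DFA, the canonical residual NFA, the átomaton and the universal automaton all meet: the states do not change when a new letter is introduced as an abbreviation of a word. We construct languages over three letters that have residual AFAs with $n$ states, but for which every canonical residual AFA contains all states of the minimal DFA except one. These are $2^{(1-o(1))\binom{n}{\lfloor n/2\rfloor}}$ states, and the exponent is asymptotically optimal. Without residuality the loss is exponential, even in comparison with minimal NFAs. On the positive side, we determine the optimal size of a canonical AFA for every regular language, and show that star-free languages over a fixed alphabet lose only a constant factor. If merely invariance under renaming of the $k$ letters is required, then $O(k\log k)$ additional states suffice for AFAs, while the loss for NFAs and residual AFAs can still be exponential in $k$.

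## 1 Introduction

Canonical automata are a cornerstone of automata learning. They give a learner a well-defined goal, and they ensure that the states it finds describe the language and not the accidents of a particular run. Angluin's algorithm L\* [2] computes the minimal deterministic automaton (DFA) from membership and equivalence queries. Since nondeterministic automata (NFA) can be exponentially smaller, and alternating automata (AFA) doubly exponentially smaller [7, 14], one would like to have canonical forms for these types as well.

Minimal NFAs are not unique. Denis, Lemay, and Terlutte [8] restored uniqueness by requiring each state to accept a residual of the language. The resulting canonical residual NFA (RNFA) is minimal among all RNFAs, and the algorithm NL\* learns it [5]. The dual theory of residual universal automata (RUFA) is due to Kern [12]. Further canonical NFAs are the universal automaton [15], the átomaton [6] and the distromaton [17]. A common framework for several of these constructions is given in [23].

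Angluin, Eisenstat, and Fisman [3] introduced residual AFAs (RAFA). Berndt, Liśkiewicz, Lutter, and Reischuk [4] designed a learning algorithm that provably outputs RAFAs and proved bounds on their succinctness. Their algorithm has to choose one of many possible bases, as does the algebraic construction of small AFAs in [10]. They ended their paper with the problem of finding a meaningful notion of canonical AFAs.

Some requirement is needed to make this a mathematical question, since one could otherwise take the lexicographically first minimal automaton. We use the following one. Suppose that a new letter is introduced as an abbreviation of a word, for instance a macro for a sequence of actions of a system. Then the canonical automaton should keep its states and treat the new letter like that word. All the canonical automata named above behave in this way.

In this paper we show that this requirement is incompatible with the succinctness of alternation. Let $m_n=\binom{n}{\lfloor n/2\rfloor}$. Our main result gives languages over three letters with $n$-state RAFAs for which every canonical RAFA needs $2^{(1-o(1))m_n}$ states, at most one fewer than the minimal DFA. As a by-product we obtain the asymptotically exact exponent of the gap between RAFAs and DFAs. The construction in [4] uses $2n^2+5n$ states and a growing alphabet to force $2^{2^n}$ DFA states.

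Dropping residuality still leaves an exponential loss. Canonical AFAs can even be forced to be exponentially larger than minimal NFAs. In particular, no construction of canonical NFAs that respects abbreviations can be polynomially close to minimal.

We then locate the cause. The optimal size of a canonical automaton is governed by the automorphisms of the syntactic monoid, and over a fixed alphabet there can be many automorphisms only if this monoid contains a large group. Hence star-free languages over a fixed alphabet have canonical RAFAs within a constant factor of the minimum. Finally, we weaken the requirement to invariance under renaming of letters. General AFAs can then be made invariant almost for free, whereas NFAs and RAFAs cannot.

Several of our tools are classical. AFAs encode DFAs of the reversed language [7, 14], and the encoding by an antichain corresponds to the separating systems of Spencer [21]. Our criterion for residual bases is a version for full languages of Lemmas 10 and 11 of [4]. Lemma 3 imitates the Tietze transformations of group presentations. Deriving size bounds from the lack of small permutation representations is familiar from symmetric linear programs [22] and symmetric circuits [1]. We are not aware of earlier lower bounds that apply to all canonical forms of automata at once.

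Section 2 fixes the notation and defines canonical forms. Section 3 characterizes their optimal size. The main lower bounds are proved in Section 4, and Section 5 treats the cases in which small invariant automata exist. We conclude with a discussion. The more technical proofs for Section 5 are given in the appendix.

## 2 Preliminaries

Alphabets are nonempty finite subsets of a fixed countably infinite set of letters, and a language is always given together with its alphabet. For a morphism $h$ and a set $S$ of languages we write $h^{-1}S=\{h^{-1}(K)\mid K\in S\}$. Logarithms are binary.

### 2.1 Automata

**Definition 1.** An *AFA* over $\Sigma$ is a tuple $\mathfrak A=(Q,Q_0,F,\delta)$ with a finite set $Q$ of states and a set $F\subseteq Q$ of accepting states. The initial configuration $Q_0$ and the transitions $\delta(q,a)$ are formulas over $Q$ built from $\wedge,\vee,\top,\bot$. If all of them are (possibly empty) disjunctions of states, then $\mathfrak A$ is an *NFA*.

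The languages $L(\mathfrak A_q)$ of the states are defined by induction on the word length. A word $v$ *satisfies* a formula if the formula holds when exactly the states $p$ with $v\in L(\mathfrak A_p)$ are true. We put $\epsilon\in L(\mathfrak A_q)$ iff $q\in F$, and $av\in L(\mathfrak A_q)$ iff $v$ satisfies $\delta(q,a)$. The automaton accepts the words that satisfy $Q_0$. Its *size* is $|Q|$.

### 2.2 Residuality

**Definition 2.** Let $L\subseteq\Sigma^*$ be regular.

- The *residuals* of $L$ are the languages $u^{-1}L=\{v\mid uv\in L\}$. They form the set $\mathrm{RES}(L)$. An automaton for $L$ is *residual* if all its state languages belong to $\mathrm{RES}(L)$.
- Two words lie in the same *atom* of $L$ if they belong to the same residuals.
- We write $w\equiv w'$ if $uwv\in L\Leftrightarrow uw'v\in L$ for all $u,v$. The quotient $M=\Sigma^*/{\equiv}$ is the *syntactic monoid*, and $\eta\colon\Sigma^*\to M$ is the quotient map. A union of $\equiv$-classes is called *saturated*. Residuals and atoms are saturated.

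For a finite set $S$ of languages, write $v\preceq_S v'$ if every member of $S$ that contains $v$ also contains $v'$.

**Definition 3.** The set $S$ is a *basis* for $L$ if

- (B1) $v\preceq_S v'$ and $v\in L$ imply $v'\in L$, and
- (B2) $v\preceq_S v'$ implies $av\preceq_S av'$ for all $a\in\Sigma$.

It *separates* $L$ if, whenever $uv\in L$ and $uv'\notin L$, some $K\in S$ contains $v$ but not $v'$.

A union of finitely many bases for $L$ is again a basis.

**Lemma 1.**

1. *The state languages of an AFA for $L$ form a basis. Conversely, every basis $S$ is the set of state languages of an AFA for $L$ with $|S|$ states.*
2. *Every basis separates $L$. A set of residuals that separates $L$ is a basis.*

*Proof.* The state languages satisfy (B1) and (B2) because all formulas are monotone. Conversely, let $S$ be a basis. A language $Y$ that is upward closed under $\preceq_S$ satisfies
$$Y=\bigcup_{v\in Y}\ \bigcap\{K\in S\mid v\in K\}.$$
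Hence $Y$ is represented by the disjunction $b(Y)$ of all monomials over $S$ whose intersection is contained in $Y$. By (B1) and (B2), the languages $L$ and $a^{-1}K$ for $K\in S$ are upward closed. Take $Q=S$, $Q_0=b(L)$, $F=\{K\mid\epsilon\in K\}$ and $\delta(K,a)=b(a^{-1}K)$. By induction on the word length, state $K$ accepts $K$.

For a basis, $v\preceq_S v'$ implies $uv\preceq_S uv'$, so (B1) gives separation. If $S\subseteq\mathrm{RES}(L)$ separates $L$, then $\preceq_S$ equals $\preceq_{\mathrm{RES}(L)}$, which satisfies (B1) and (B2). □

The automaton in this proof is obtained from $S$ without any choice. To specify a canonical automaton it is therefore enough to specify its basis.

**Lemma 2.** *If $L$ has an AFA with $n$ states, then it has at most $2^n$ atoms and at most $2^{(1+o(1))m_n}$ residuals. The atoms form a basis. Every language with at most $2^n$ atoms has a basis of at most $2n$ saturated languages.*

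*Proof.* By separation, every residual is a monotone Boolean combination of the $n$ state languages. This gives both bounds, since there are $2^{(1+o(1))m_n}$ monotone Boolean functions of $n$ variables [13].

The relation of lying in the same atom satisfies (B1) and (B2). It equals $\preceq_S$ if $S$ is the set of atoms. It also equals $\preceq_S$ if we number the atoms by $n$-bit strings and let $S$ contain, for each position and each bit value, the union of the corresponding atoms. □

### 2.3 Canonical Forms

An *abbreviation* is a morphism $e\colon(\Sigma\cup\{c\})^*\to\Sigma^*$ with $c\notin\Sigma$ that fixes all letters of $\Sigma$. Thus $e^{-1}(L)$ is the language $L$ in which $c$ may be written for the word $e(c)$. A *renaming* is a morphism given by a bijection between two alphabets.

**Definition 4.** A *form* assigns to every regular language $L$ an AFA that accepts it. We denote the set of state languages of this AFA by $S(L)$. The form is

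- *canonical* if $S(e^{-1}(L))=e^{-1}S(L)$ for every $L$ and every abbreviation $e$,
- *renaming-invariant* if the same equation holds for all renamings,
- *residual* if all its automata are residual.

We do not ask for computability or definability in any logic.

Since an abbreviation $e$ is surjective, $e^{-1}$ is injective, preserves the Boolean operations, and maps $\mathrm{RES}(L)$ onto $\mathrm{RES}(e^{-1}(L))$. Hence a form is canonical whenever its state languages are defined from the residuals in terms of Boolean operations and inclusion. This covers the minimal DFA (all residuals), the canonical RNFA and RUFA ($\cup$-prime and $\cap$-prime residuals), the átomaton (atoms), the universal automaton (intersections of residuals) and the distromaton (join-irreducibles of the lattice generated by the residuals).

## 3 Characterizing Canonical Automata

This section shows that a canonical form must respect many more morphisms than the definition mentions. This yields its optimal size for every language, and it provides the tool for our lower bounds.

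**Definition 5.** A morphism $h\colon\Gamma^*\to\Sigma^*$ is *full* for $L\subseteq\Sigma^*$ if every letter of $\Sigma$ is $\equiv$-equivalent to a word in $h(\Gamma^*)$. A *symmetry* of $L$ is a full morphism $h\colon\Sigma^*\to\Sigma^*$ with $h^{-1}(L)=L$.

**Lemma 3.** *Every canonical form satisfies $S(h^{-1}(L))=h^{-1}S(L)$ whenever $h$ is full for $L$. In particular, it is renaming-invariant, and $S(L)=h^{-1}S(L)$ for every symmetry $h$ of $L$.*

*Proof.* First let $\Gamma\cap\Sigma=\emptyset$. Choose $f\colon\Sigma^*\to\Gamma^*$ with $h(f(a))\equiv a$ for all $a\in\Sigma$. Extend $h$ and $f$ to morphisms $\bar h$ and $\bar f$ on $(\Sigma\cup\Gamma)^*$ that fix the remaining letters. Then $\bar h$ is a composition of $|\Gamma|$ abbreviations, and $\bar f$ is a composition of $|\Sigma|$ abbreviations.

Since $h(\bar f(w))\equiv\bar h(w)$ for all $w$, the languages $\bar h^{-1}(L)$ and $\bar f^{-1}(h^{-1}(L))$ are equal. Applying the form to this language gives
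$$\bar h^{-1}S(L)=\bar f^{-1}S(h^{-1}(L)).$$
Restricting all members of both sides to $\Gamma^*$ yields the claim.

In general, write $h$ as a renaming of $\Gamma$ to an alphabet disjoint from $\Gamma\cup\Sigma$, followed by a full morphism. Then apply the first case twice. □

**Lemma 4.** *For a canonical form, every $K\in S(L)$ is saturated.*

*Proof.* Let $w\equiv w'$, and consider the abbreviations with $e(c)=w$ and $e'(c)=w'$. Then $e^{-1}(L)=e'^{-1}(L)$. Hence $e^{-1}(K)=e'^{-1}(K')$ for some $K'\in S(L)$. Restricting to $\Sigma^*$ shows $K=K'$. Testing the word $c$ now gives $w\in K\Leftrightarrow w'\in K$. □

NFAs with this property are called subatomic in [18].

Let $\mathrm{Aut}(L)$ be the group of automorphisms of $M$ that preserve $P=\eta(L)$. It acts on the subsets of $M$, and so on the saturated languages. We call a basis *invariant* if it consists of saturated languages and is closed under this action. For example, $\mathrm{RES}(L)$ is an invariant basis.

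**Theorem 1.** *For every canonical form, $S(L)$ is an invariant basis. Conversely, there is a computable canonical form whose size on every $L$ is the minimum size of an invariant basis. Both statements also hold for residual forms and bases of residuals.*

*Proof.* For $\varphi\in\mathrm{Aut}(L)$ choose a morphism $h$ with $\eta\circ h=\varphi\circ\eta$. It is a symmetry of $L$, and $h^{-1}$ acts on saturated languages as $\varphi^{-1}$. The first claim follows from Lemmas 3 and 4.

For the converse, let $\mathcal Y$ be a family of subsets of $M$. Whether $\eta^{-1}\mathcal Y$ is an invariant basis, and whether it consists of residuals, depends only on $(M,P,\mathcal Y)$. Indeed, (B2) is equivalent to compatibility with left multiplication by all elements of $M$.

For each isomorphism type of pairs $(M,P)$, fix a representative and a smallest such family, say the lexicographically first ones. Transport this family to any language of that type along an isomorphism. By invariance, the result does not depend on the isomorphism. For an abbreviation $e$, the map $\eta\circ e$ is a syntactic morphism of $e^{-1}(L)$, so the form obtained through Lemma 1 is canonical. □

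We call these two forms *optimal*. The optimal residual form is never larger than the canonical RNFA or the canonical RUFA.

## 4 Lower Bounds for Canonical Alternating Automata

We now prove the main result. In all constructions of this section, the letters of an alphabet $\Sigma_0$ act as permutations of a finite set $X$ with a base point $o$. The permutation of a word $w\in\Sigma_0^*$ is denoted by $[w]$, where $[vw]=[v]\circ[w]$. For $B\subseteq X$ let
$$W(B)=\{w\in\Sigma_0^*\mid [w](o)\in B\}.$$
Then $u^{-1}W(B)=W([u]^{-1}(B))$ for $u\in\Sigma_0^*$.

### 4.1 Residual Automata

Let $|X|=m$ and $\Sigma_0=\{a,b\}$, where $[a]$ and $[b]$ generate the symmetric group on $X$. Fix $A\subseteq X$ of size $s$ with $0<s<m$. Over $\Sigma=\{a,b,\#\}$ define
$$L=\Sigma^*\,\#\,W(A)\qquad\text{and}\qquad R_B=L\cup W(B).$$

**Lemma 5.**

1. *The residuals of $L$ are $L$ and the $\binom ms$ languages $R_B$ with $|B|=s$.*
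2. *Let $B_1,\dots,B_n$ have size $s$, and suppose that for all $x\ne y$ some $B_i$ contains $x$ but not $y$. Then $R_{B_1},\dots,R_{B_n}$ form a basis.*
3. *For every permutation $\tau$ of $X$ that fixes $o$, there is a symmetry $h_\tau$ of $L$ that maps $\Sigma_0^*$ into itself and satisfies $[h_\tau(w)]=\tau[w]\tau^{-1}$ for $w\in\Sigma_0^*$. Moreover, $h_\tau^{-1}(R_B)=R_{\tau^{-1}(B)}$.*
4. *For every residual canonical form, $S(L)$ contains all $R_B$ with $|B|=s$.*

*Proof.* 1. Membership in $L$ is decided by the part after the last $\#$. For $w\in\Sigma_0^*$ and $v\in\Sigma^*$ we therefore have $w^{-1}L=L$ and $(v\#w)^{-1}L=R_{[w]^{-1}(A)}$. Every set of size $s$ has the form $[w]^{-1}(A)$, and different sets give different languages.

2. We check separation. Suppose that some residual contains $v$ but not $v'$. Then $v\in L\cup\Sigma_0^*$ and $v'\notin L$. Note that every point of $X$ lies in some $B_i$ and outside some other $B_j$.

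- If $v'$ contains $\#$, it lies in no residual, and we take any $R_{B_i}$ that contains $v$.
- If $v'\in\Sigma_0^*$ and $v\in L$, we take a set $B_i$ that omits $[v'](o)$.
- If $v,v'\in\Sigma_0^*$, then $[v](o)\neq[v'](o)$, and the hypothesis applies.

3. Choose words $t,t'$ with $[t]=\tau$ and $[t']=\tau^{-1}$. Put
$$h_\tau(a)=tat',\qquad h_\tau(b)=tbt',\qquad h_\tau(\#)=\#t'.$$
Clearly $[h_\tau(w)]=\tau[w]\tau^{-1}$ for $w\in\Sigma_0^*$. The part of $h_\tau(v\#w)$ after its last $\#$ has the permutation $[w]\tau^{-1}$, which maps $o$ to $[w](o)$. Hence $h_\tau^{-1}(L)=L$. The formula for $R_B$ follows from $[h_\tau(w)](o)=\tau([w](o))$.

Words over $\Sigma_0$ with the same permutation are $\equiv$-equivalent. All permutations occur in $h_\tau(\Sigma_0^*)$, and $h_\tau(\#t)\equiv\#$. Thus $h_\tau$ is full.

4. Choose $w\in\Sigma_0^*$ with $[w](o)\ne o$. Some residual contains $\epsilon$ but not $w$, and another contains $w$ but not $\epsilon$. By separation, $S(L)$ contains some $R_B$ with $o\in B$ and some $R_{B'}$ with $o\notin B'$. By Lemma 3 it is closed under all $h_\tau^{-1}$. The stabilizer of $o$ is transitive on the $s$-sets that contain $o$, and also on those that do not. □

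**Theorem 2.** *For every $n\ge2$ there is a language $L_n$ over three letters that has an RAFA with $n$ states, such that every residual canonical form uses all residuals of $L_n$ except possibly one. Their number is $2^{(1-o(1))m_n}$. Conversely, there is a residual canonical form with at most $2^{(1+o(1))m_n}$ states on every language that has an $n$-state AFA.*

*Proof.* Let $X$ consist of the subsets of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$, so that $m=m_n$. Put $B_i=\{x\in X\mid i\in x\}$ and $A=B_1$. These sets have size $s=m\lfloor n/2\rfloor/n$. As no member of $X$ contains another, Lemma 5(2) gives an RAFA with $n$ states. Lemma 5(4) gives the lower bound $\binom ms$, which is $2^{(1-o(1))m}$ because $s/m\to1/2$. By Lemma 2, the minimal DFA attains the upper bound. □

The doubly exponential gap does not depend on large transition formulas.

**Corollary 1.** *For every $r\ge1$ there is an RAFA over three letters with $2r$ states and formulas in disjunctive normal form of total size $O(r^2)$, for whose language every residual canonical form needs at least $\binom{2^r}{2^{r-1}}$ states.*

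*Proof.* Let $X$ be the set of $r$-bit numbers. Let $[a]$ add one modulo $2^r$, and let $[b]$ exchange $0$ and $1$. As sets $B_i$ take the $2r$ sets that fix the value of one bit, and let $A$ be one of them. Then Lemma 5 applies.

We have $\#^{-1}R_B=R_A$ and $\sigma^{-1}R_B=R_{[\sigma]^{-1}(B)}$ for $\sigma\in\{a,b\}$. Each bit of $[\sigma](x)$ is either unchanged or is flipped exactly when a certain conjunction of literals holds. So this bit and its negation have disjunctive normal forms of size $O(r)$. The map $B\mapsto R_B$ preserves nonempty unions and intersections, so these formulas serve as transitions. The initial configuration is $R_A\wedge R_{X\setminus A}$. □

### 4.2 Non-Residual Automata

The states of a general AFA need not be residuals or even unions of atoms. The next lemma nevertheless lets a group act on them.

**Lemma 6.** *Let the letters of $\Sigma_0\subseteq\Sigma$ generate a transitive group $G$ on $X$. Let $L\subseteq\Sigma^*$ be a regular language such that for all $w,w'\in\Sigma_0^*$*

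- *(i) if $[w]=[w']$, then $w\equiv w'$, and*
- *(ii) if $[w](o)\ne[w'](o)$, then $w$ and $w'$ lie in different atoms.*

*Let $H$ be a group of permutations of $X$ that fix $o$. Suppose that for each $\tau\in H$ some symmetry $h_\tau$ of $L$ maps $\Sigma_0^*$ into itself with $[h_\tau(w)]=\tau[w]\tau^{-1}$. Then, for every canonical form, $H$ acts faithfully on a set of size at most $|S(L)|$.*

*Proof.* For $K\in S(L)$ let $\bar K=\{[w]\mid w\in K\cap\Sigma_0^*\}$. By (i) and Lemma 4, a word $w\in\Sigma_0^*$ lies in $K$ iff $[w]\in\bar K$. The set associated with $h_\tau^{-1}(K)$ is therefore $\tau^{-1}\bar K\tau$. By Lemma 3, $H$ permutes the sets $\bar K$ by conjugation.

Suppose that $\tau$ fixes all of them. Then $w$ and $h_\tau(w)$ belong to the same members of $S(L)$ for every $w\in\Sigma_0^*$. By separation they lie in the same atom, and (ii) gives $[w](o)=\tau([w](o))$. Since $G$ is transitive, $\tau$ is the identity. □

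**Theorem 3.** *Every canonical form needs at least $m_n-1=\Theta(2^n/\sqrt n)$ states for $L_n$. There is a canonical form with at most $2^n$ states on every language that has an $n$-state AFA.*

*Proof.* By Lemma 5, we may apply Lemma 6 with the full stabilizer of $o$. This group has order $(m_n-1)!$, so it cannot act faithfully on fewer than $m_n-1$ points. The atoms give the upper bound. □

A different group shows that canonical AFAs cannot even compete with ordinary NFAs.

**Theorem 4.** *For every $n=4\cdot3^j$ with $j\ge2$ there is a language over three letters that has an NFA with $n$ states, but for which every canonical form needs more than $2^{n/6}$ states.*

*Proof.* The order of $2$ modulo $3^j$ is $d=2\cdot3^{j-1}=n/6$. Hence the field $\mathbb F$ with $q=2^d$ elements contains an element $\zeta$ of order $3^j$ whose powers span $\mathbb F$ over $\mathbb F_2$. Let $X=\mathbb F^2$, $o=0$, $\Sigma=\Sigma_0=\{a,b,c\}$ and
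$$[a](x)=\zeta x,\qquad [b](x)=x+(1,0),\qquad [c](x)=x+(0,1).$$
These maps generate the group $G$ of all maps $x\mapsto\zeta^ix+y$ with $y\in X$. Let $L=W(X\setminus\{0\})$.

Fix a nonzero $\mathbb F_2$-linear map $\lambda\colon\mathbb F\to\mathbb F_2$, and consider the $n$ sets
$$\{x\in X\mid\lambda(\zeta^ix_l)=\beta\},\qquad 0\le i<3^j,\quad l\in\{1,2\},\quad\beta\in\mathbb F_2 .$$
The preimage of such a set under a letter is again such a set. The union of those with $\beta=1$ is $X\setminus\{0\}$. So the corresponding languages $W(B)$ are the states of an NFA for $L$.

Condition (i) of Lemma 6 is clear. For (ii), a translation maps one of two given points to $0$ and the other elsewhere. Let $H=\mathrm{SL}_2(\mathbb F)$. Conjugation by $\tau\in H$ is an automorphism of $G$, so there is a full morphism $h_\tau$ with $[h_\tau(w)]=\tau[w]\tau^{-1}$. It is a symmetry because $\tau$ fixes $0$.

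In characteristic two we have $H=\mathrm{PSL}_2(q)$. For $q>11$, every proper subgroup of this group has index at least $q+1$ [11, Satz II.8.28]. Thus a faithful action needs at least $q+1$ points. □

### 4.3 Uniqueness up to a Change of Coordinates

Minimal automata with parity branching are unique only up to a linear change of basis (see [23]). One might hope for a similar relaxed notion for AFAs. Call two finite sets of languages *$t$-convertible* if all members of either set can be obtained from the other set by one circuit with at most $t$ binary Boolean operations. Negation is allowed. For instance, two bases of an $N$-dimensional space of languages over $\mathbb F_2$ are $N^2$-convertible.

**Theorem 5.** *Consider an arbitrary form. Suppose that $S(e^{-1}(L))$ and $e^{-1}S(L)$ are $t$-convertible for every abbreviation $e$ and every language $L$ over at most five letters that has an RAFA with at most $n$ states. Then $|S(L_n)|+12t\ge(\frac12-o(1))\,m_n$.*

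*Proof.* The proof of Lemma 3 handles a symmetry $h_\tau$ of $L_n$ by twelve abbreviations. Each is applied to a language $f^{-1}(L_n)$ over at most five letters, where $f$ is full. Such a language has an RAFA with at most $n$ states, because $f^{-1}$ maps a basis of residuals to a basis of residuals.

Convertibility is preserved by inverse morphisms, including restriction to a subalphabet. So we can replace each of the twelve equations in that proof by a conversion. This shows that $S(L_n)$ and $h_\tau^{-1}S(L_n)$ are $12t$-convertible.

Write $S(L_n)=\{K_1,\dots,K_N\}$. The tuples $(h_\tau^{-1}(K_i))_{i\le N}$ are different for different $\tau$. Indeed, for $\tau\ne\tau'$ there is $w\in\Sigma_0^*$ with $\tau([w](o))\ne\tau'([w](o))$. Then $h_\tau(w)$ and $h_{\tau'}(w)$ lie in different atoms, and some $K_i$ contains exactly one of them.

Put $T=N+12t$. There are at most $(16T^2)^{12t}\,T^N\le(4T)^{2T}$ circuits with $N$ inputs, $12t$ gates and $N$ designated outputs. Hence $(4T)^{2T}\ge(m_n-1)!$, and taking logarithms proves the claim. □

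## 5 On the Existence of Small Invariant AFAs

The lower bounds above use large groups and the freedom to change their generators. We now show what happens if either ingredient is missing.

### 5.1 Languages without Large Groups

**Lemma 7.** *A finite monoid with $k$ generators, all of whose subgroups have order at most $g$, has at most $(k!)^2g^{3k}$ automorphisms.*

The proof is given in Appendix A. Recall that a language is star-free iff all subgroups of its syntactic monoid are trivial [20], and iff it is definable in first-order logic with order [16].

**Theorem 6.** *Let $L$ be a language over $k$ letters whose syntactic monoid has only subgroups of order at most $g$.*

1. *If $L$ has an $n$-state RAFA, the optimal residual canonical form has at most $(k!)^2g^{3k}\,n$ states. If $L$ has an $n$-state AFA, the optimal canonical form has at most twice this number.*
2. *For star-free languages the resulting factor $(k!)^2$ for RAFAs is optimal up to $k^{O(1)}$. For every $k\ge4$, some star-free language over $k$ letters has an RAFA with $k^{O(1)}$ states, while every residual canonical form needs at least $((k-2)!)^2$ states.*

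*Proof.* Start with the given basis of residuals, or with the saturated basis of size at most $2n$ from Lemma 2. Its images under $\mathrm{Aut}(L)$ are bases, and their union is an invariant basis. Part 1 follows from Lemma 7 and Theorem 1. Part 2 is proved in Appendix B. □

### 5.2 Invariance under Renaming

A much weaker demand on a canonical automaton is that it should not depend on the names of the letters. Under this demand a general AFA can use its input to break the symmetry. The idea resembles the usual normalization of data words by order of first appearance.

**Theorem 7.** *There is a renaming-invariant form that has at most $n+2k\lceil\log(k+1)\rceil$ states on every language over $k$ letters with an $n$-state AFA.*

*Proof.* Fix one language $L$ in each class of languages that are equal up to renaming. Fix also an order of its alphabet $\Sigma$ and a smallest basis $S$. Let $G$ be the group of letter permutations that preserve $L$. It suffices to find a small basis for $L$ that is closed under $G$, since it can then be transported unambiguously along renamings.

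For a word $w$, let $\nu(w)$ be the least word in $\{\sigma(w)\mid\sigma\in G\}$, where words are compared lexicographically from the right. If the letter $a$ occurs in $w$, let $\rho_w(a)$ be the letter that replaces it in $\nu(w)$. Otherwise let $\rho_w(a)=*$. Then
$$\nu(aw)=b\,\nu(w),\qquad b=\min\{\sigma(a)\mid\sigma\in G\text{ agrees with }\rho_w\text{ wherever }\rho_w\ne *\}.$$
In particular, $b$ and $\rho_{aw}$ depend only on $a$ and $\rho_w$.

Encode $\Sigma\cup\{*\}$ by $\lceil\log(k+1)\rceil$ bits. Let $S'$ consist of the languages $\{w\mid\nu(w)\in K\}$ for $K\in S$, and of the languages
$$D_{a,i,\beta}=\{w\mid\text{bit }i\text{ of }\rho_w(a)\text{ equals }\beta\}.$$
For $\sigma\in G$ we have $\nu(\sigma(w))=\nu(w)$ and $\rho_{\sigma(w)}(\sigma(a))=\rho_w(a)$. So $S'$ is closed under $G$. Furthermore,
$$v\preceq_{S'}v'\iff\rho_v=\rho_{v'}\ \text{ and }\ \nu(v)\preceq_S\nu(v').$$
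Condition (B1) follows because $w\in L\Leftrightarrow\nu(w)\in L$. If $v\preceq_{S'}v'$, then $\rho_{av}=\rho_{av'}$, and $\nu(av)$ and $\nu(av')$ arise from $\nu(v)$ and $\nu(v')$ by prepending the same letter. This gives (B2). □

The additive term has the right order, and nothing similar holds for RAFAs or NFAs.

**Theorem 8.**

1. *For $k\ge10$, some language over $k$ letters has an AFA with at most $2k+4$ states, while every renaming-invariant form needs at least $k\log\lfloor k/2\rfloor$ states.*
2. *There is a renaming-invariant residual form with at most $k!\,n$ states on every language over $k$ letters with an $n$-state RAFA. For $k\ge3$, some star-free language over $k$ letters has an RAFA with $k^{O(1)}$ states, while every renaming-invariant residual form needs at least $(k-1)!$ states.*
3. *For $r\ge1$, some language over $2r$ letters has an NFA with $2r+2$ states, while every renaming-invariant form consisting of NFAs needs at least $2^{r/2}$ states.*

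The proof is given in Appendix B. The following table collects the worst-case sizes of the best forms of each type, for languages over $k$ letters that have an $n$-state automaton of the same type. The first row is the classical case [8, 12].

| Type | Renaming-invariant | Canonical |
|---|---|---|
| RNFA, RUFA | $n$ | $n$ |
| NFA | $2^{\Theta(n)}$, with $k\le n$ | $2^{\Theta(n)}$, with $k=3$ |
| AFA | additive loss $\Theta(k\log k)$ | between $m_n-1$ and $2^n$, with $k=3$ |
| RAFA | factor $k!$, tight up to $k^{O(1)}$ | $2^{(1\pm o(1))m_n}$, with $k=3$ |
| RAFA, star-free | factor $k!$, tight up to $k^{O(1)}$ | factor $(k!)^2$, tight up to $k^{O(1)}$ |

## 6 Discussion

Residuality makes minimal nondeterministic and universal automata canonical at no further cost. For alternating automata it has the opposite effect: it raises the worst-case price of a canonical form from one exponential to two. Consequently, a learning algorithm for RAFAs cannot always return small automata and also share the invariance of the outputs of L\*, NL\* and UL\*. This holds regardless of its running time and number of queries. Some arbitrary choice of a basis, as made in [3, 4], is unavoidable.

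Our lower bounds concern forms with the stated invariance properties. Our upper bounds count states only, and the forms of Theorems 1 and 7 rely on a fixed choice for each isomorphism type. For star-free languages it would be useful to have an explicit and efficiently learnable canonical RAFA whose size is close to the bound of Theorem 6. We also do not know whether the doubly exponential gap of Theorem 2 occurs over two letters.

## Appendix A: Automorphisms of Finite Monoids

### Proof of Lemma 7

We use Green's relations $\mathcal J,\mathcal R,\mathcal L,\mathcal H$ and the following standard facts about a finite monoid $M$ (see [19]).

- $\mathcal R$ is compatible with left multiplication, and $x\mathrel{\mathcal J}xy$ implies $x\mathrel{\mathcal R}xy$. The dual statements hold for $\mathcal L$.
- A group that is a homomorphic image of a submonoid of $M$ is an image of a subgroup of $M$. In our case it therefore has order at most $g$.
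- Every $\mathcal H$-class has the size of such a group, its Schützenberger group. It therefore has at most $g$ elements.

Fix a generating set $Z$ with $|Z|\le k$. For a $\mathcal J$-class $J$, let $N_J$ be the submonoid generated by all elements strictly above $J$, and let $k_J=|Z\cap J|$. Call $J$ *essential* if $J\not\subseteq N_J$.

Every element of $J$ is a product of generators in or above $J$. Hence every element of $J\setminus N_J$ has the form $uzw$ with $u\in N_J$ and $z\in Z\cap J$. In particular, $k_J\ge1$ for essential classes. By downward induction, $N_J$ is generated by the essential classes strictly above $J$, and $M$ is generated by all essential classes.

List the essential classes as $J_1,\dots,J_p$, with higher classes first. Automorphisms permute them. The subgroup $G_0$ that preserves each of them has index at most $p!$. Let $G_i\le G_0$ be the subgroup that fixes $J_1,\dots,J_i$ pointwise. Then $G_p$ is trivial.

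*Claim.* For $J=J_i$, the index of $G_i$ in $G_{i-1}$ is at most $(k_J!)^2g^{3k_J}$.

*Proof.* The group $G=G_{i-1}$ preserves $J$ and fixes $N=N_J$ pointwise. Write $R(x)$ for the $\mathcal R$-class of $x$. The monoid $N$ acts on $\mathcal R$-classes by $u\cdot R(x)=R(ux)$, and this action commutes with that of $G$. The classes that meet $N$ are fixed by $G$. Let $\Omega$ be the set of the other $\mathcal R$-classes in $J$.

Every class in $\Omega$ has the form $R(uzw)=u\cdot R(z)$ with $u\in N$ and $z\in Z\cap J$. Here $R(z)\in\Omega$, since otherwise $u\cdot R(z)$ would meet $N$. Consider reachability under $N$ as a preorder on $\Omega$, and call a strong component a *source* if no other component reaches it. Every source contains some $R(z)$ with $z\in Z\cap J$. So there are at most $k_J$ sources, and the subgroup $G'\le G$ that preserves each source has index at most $k_J!$.

Choose a class $R$ in a source, and let $O$ be its $G'$-orbit. Suppose that $u\in N$ and $u\cdot R\in O$. Then the equation $u\cdot\varphi(R)=\varphi(u\cdot R)$ for $\varphi\in G'$ shows that $u$ maps $O$ onto $O$. The elements of $N$ with this property form a submonoid, which induces a permutation group on $O$. This group is transitive, because $O$ lies in one strong component. Hence $|O|\le g$.

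Thus the subgroup of $G'$ that fixes a chosen class in every source has index at most $k_J!\,g^{k_J}$ in $G$. Every class in $\Omega$ is reachable from one of the chosen classes, so this subgroup fixes all $\mathcal R$-classes in $J$.

Together with the dual argument, we obtain a subgroup of index at most $(k_J!)^2g^{2k_J}$ that preserves every $\mathcal H$-class in $J$. Fixing the elements of $Z\cap J$ costs a further factor of at most $g^{k_J}$. An automorphism that fixes $N$ and $Z\cap J$ pointwise also fixes $J$ pointwise. □

The number of automorphisms is therefore at most $p!\,\prod_J(k_J!)^2\,g^{3k}$, where $J$ ranges over the essential classes. Since all these $k_J$ are positive, the multinomial coefficient $(\sum_Jk_J)!/\prod_Jk_J!$ is at least $p!$. Hence $p!\prod_Jk_J!\le k!$, and the lemma follows. □

## Appendix B: Languages for the Remaining Lower Bounds

### Proof of Theorem 8(1)

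Let $\Sigma=\{1,\dots,k\}$. Let $E$ consist of the words that list every letter exactly once and have an even number of inversions. The atom of a word without repeated letters is determined by its set of letters and the parity of its inversions. All other words lie in one atom. So $E$ has at most $2^{k+2}$ atoms, and Lemma 2 gives an AFA with at most $2k+4$ states.

For a renaming-invariant form, the alternating group $A_k$ permutes $S(E)$. We may assume $|S(E)|<\binom k2$, since otherwise the claimed bound holds. For $k\ge10$, every proper subgroup of $A_k$ of index less than $\binom k2$ is a point stabilizer [9, Theorem 5.2A]. So $S(E)$ consists of fixed languages and of some number $t$ of orbits $\{K_{j,a}\mid a\in\Sigma\}$ of size $k$, with $\sigma(K_{j,a})=K_{j,\sigma(a)}$.

Let $v$ list $\lfloor k/2\rfloor$ different letters, and let $u$ list the others. Give each letter $a$ the colour $\{j\mid v\in K_{j,a}\}$. Suppose that $2^t<\lfloor k/2\rfloor$. Then two letters of $v$ have the same colour, and so do two letters of $u$. The product $\sigma$ of these two transpositions is even and preserves colours. Hence $v$ and $\sigma(v)$ belong to the same members of $S(E)$. But exactly one of $uv$ and $u\,\sigma(v)$ lies in $E$, which contradicts separation. Thus $|S(E)|\ge kt\ge k\log\lfloor k/2\rfloor$. □

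### Proof of Theorem 8(2)

For the upper bound, fix a representative language in each renaming class and a smallest basis of residuals. Close this basis under the letter permutations that preserve the language, and transport it along renamings.

For the lower bound, let $\Delta$ be an ordered alphabet of size $r\ge2$. A word $u\in\Delta^*$ is *complete* if it contains every letter. In this case we write $x<_uy$ if the last occurrence of $x$ in $u$ precedes the last occurrence of $y$. Over $\Delta\cup\{\#\}$ define
$$T_1=\{u\#xy\mid u\in\Delta^*\text{ is complete},\ x,y\in\Delta,\ x<_uy\}.$$
This language is first-order definable, and hence star-free.

**Lemma 8.** *There is a set $U\subseteq\Delta^r$ of size at most $(r+1)^5$ with the following property. If $u\in\Delta^*$, $uv\in T_1$ and $uv'\notin T_1$, then some $\tilde u\in U$ satisfies $\tilde uv\in T_1$ and $\tilde uv'\notin T_1$.*

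*Proof.* A word of $U$ is specified by a set $Z\subseteq\Delta$ with $|Z|\le1$ and a word $t$ of at most four different letters outside $Z$. It lists the letters outside $Z$ and $t$ in increasing order, followed by $t$. If $Z\neq\emptyset$, its first letter is doubled to obtain length $r$.

Write $v=v_0\#xy$. If $v'$ has the form $v_0'\#x'y'$ with $v_0'\in\Delta^*$ and $x',y'\in\Delta$, put $Y=\{x,y,x',y'\}$. Otherwise put $Y=\{x,y\}$. Let $t$ list the letters of $Y$ that occur in $u$, in the order of their last occurrences. If $v'$ has the above form and $uv_0'$ is incomplete, let $Z$ consist of one missing letter. Otherwise let $Z=\emptyset$. Let $\tilde u$ be the word specified by $Z$ and $t$.

Every letter of $u$ occurs in $\tilde u$, so $\tilde uv_0$ is complete. If $x$ or $y$ occurs in $v_0$, their order is determined by $v_0$. Otherwise both occur in $u$, and $t$ preserves their order. Hence $\tilde uv\in T_1$.

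If $v'$ has the wrong form, or if $Z\ne\emptyset$, then clearly $\tilde uv'\notin T_1$. In the remaining case $uv_0'$ is complete, and the same argument shows that the failure of $x'<y'$ is preserved. □

Every prefix of a word of $T_1$ has the form $us$ with $u\in\Delta^*$ and $s\in\{\epsilon\}\cup\#\Delta^{\le2}$. Applying Lemma 8 to the words $sv$ and $sv'$ shows that the $O(r^7)$ residuals $(\tilde us)^{-1}T_1$ with $\tilde u\in U$ separate $T_1$. So they form a basis.

By separation, every basis of residuals has a member $K$ that contains a word $\#xy$. Then $K=u^{-1}T_1$ for a complete word $u\in\Delta^*$. The words of $K$ that begin with $\#$ determine the linear order $<_u$. All permutations of $\Delta$ preserve $T_1$, and they map $K$ to $r!$ different languages. Taking $r=k-1$ completes the proof. □

### Proof of Theorem 6(2)

We run two copies of $T_1$ in parallel. Use the alphabet $\Delta\cup\{\#,\diamond\}$ with $|\Delta|=r=k-2$. A *block* is a word in $\Delta^+\diamond$. A word is *well-formed* if it consists of any number of blocks, then $\#$, and then exactly two blocks. Let $f_1$ replace each block by its first letter, and let $f_2$ replace it by its last letter from $\Delta$. Define
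$$T_2=\{w\mid w\text{ is well-formed and }f_1(w),f_2(w)\in T_1\}.$$
This language is again first-order definable. Nonempty words over $\Delta$ with the same first letter and the same last letter are $\equiv$-equivalent.

We first construct a small basis. Let $pv\in T_2$ and $pv'\notin T_2$. Write $p=p_0s$, where $p_0$ is the longest prefix of $p$ that is a product of blocks. Then $s$ lies in $\Delta^*$ or is a prefix of a word $\#BB'$ with blocks $B,B'$. Up to $\equiv$, there are $O(r^4)$ such words $s$.

For $j=1,2$ apply Lemma 8 to the prefix $f_j(p_0)$ and the accepted suffix $f_j(sv)$. As the rejected suffix take $f_j(sv')$ if $sv'$ is well-formed and $f_j(pv')\notin T_1$, and take $\epsilon$ otherwise. This yields words $x_1\cdots x_r$ and $y_1\cdots y_r$ in $U$. Put $\tilde p=x_1y_1{\diamond}\cdots x_ry_r{\diamond}$. Then $\tilde psv\in T_2$. Also $\tilde psv'\notin T_2$, because this word is either not well-formed or still fails the test for some $j$. Thus $O(r^{14})$ residuals separate $T_2$.

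For permutations $\sigma,\tau$ of $\Delta$, let $h$ fix $\#$ and $\diamond$ and map each $x\in\Delta$ to the two-letter word $\sigma(x)\tau(x)$. A word $w$ is well-formed iff $h(w)$ is. In that case $f_1(h(w))=\sigma(f_1(w))$ and $f_2(h(w))=\tau(f_2(w))$. Hence $h^{-1}(T_2)=T_2$. The word $h(\sigma^{-1}(x)\tau^{-1}(x))$ begins and ends with $x$, so $h$ is full and thus a symmetry.

By separation, every basis of residuals has a member $K=p^{-1}T_2$ that contains a word $\#BB'$. Then $p$ is a product of blocks, and $f_1(p)$ and $f_2(p)$ are complete. The words of $K$ that begin with $\#$ determine both orders $<_{f_1(p)}$ and $<_{f_2(p)}$. Passing to $h^{-1}(K)$ permutes these orders independently by $\sigma^{-1}$ and $\tau^{-1}$. By Lemma 3, every residual canonical form has at least $(r!)^2$ states. □

### Proof of Theorem 8(3)

Let $V$ be the vector space over $\mathbb F_2$ with basis $e_1,\dots,e_r,z$. The letters are the $2r$ vectors $e_i$ and $e_i+z$, and $L$ consists of the words with nonzero sum. An NFA with $2r+2$ states guesses a coordinate and checks that its parity is odd.

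For $y\in\mathbb F_2^r$, the linear map $\sigma_y$ with $e_i\mapsto e_i+y_iz$ and $z\mapsto z$ permutes the letters and preserves $L$. These maps act transitively on the $2^r$ linear hyperplanes that avoid $z$.

Let $S=S(L)$ for a renaming-invariant form consisting of NFAs, and let $N=|S|$. Consider the NFA on $S$ with a transition from $K$ to $K'$ on $a$ whenever $K'\subseteq a^{-1}K$. Its initial states are all $K\subseteq L$, and its accepting states are those that contain $\epsilon$. It accepts $L$, because $L$ and all $a^{-1}K$ are unions of members of $S$. Each $\sigma_y$, acting on both states and letters, is an automorphism of this NFA.

For a strong component $C$, let $U_C$ be the set of sums of closed walks at a state of $C$. This is a subspace. It does not depend on the state, as one sees by inserting closed walks into a round trip. Two walks in $C$ with the same endpoints have the same sum modulo $U_C$. Call $C$ *good* if $z\notin U_C$ and $|V/U_C|\le N$.

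A good component exists. Take a word $x$ of sum $0$ whose prefix sums cover $V$, and consider an accepting run on $x^N$ followed by the two letters $e_1$ and $e_1+z$. The run changes its component at most $N-1$ times, so some copy of $x$ is read inside one component $C$. The prefixes of this copy end in at most $N$ states, which gives $|V/U_C|\le N$. If $z\in U_C$, inserting a closed walk would produce an accepted word of sum $0$. So $C$ is good.

The subspace $U_C$ lies in some hyperplane that avoids $z$, and the maps $\sigma_y$ send good components to good components. Hence each of the $2^r$ hyperplanes avoiding $z$ contains $U_C$ for some good $C$. There are at most $N$ components, and the subspace of a good one lies in at most $N$ hyperplanes. Therefore $N^2\ge2^r$. □
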